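# Counting multifractal eigenstates in Brownian ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Brownian ensemble is an $N\times N$ matrix $H_0+\lambda V$, with $V$ taken from the Gaussian orthogonal or unitary ensemble. We determine how many of its eigenstates can have prescribed fractal dimensions $D_q$, $q>0$, in the eigenbasis of $H_0$, when $H_0$ and $\lambda$ are arbitrary. The largest possible number is $N^{\Sigma+o(1)}$, where

$$\Sigma=1-\tfrac12D_{1/2}-D_{5/3}+\tfrac32D_\infty .$$

The upper bound holds with high probability for every initial condition. Finely tuned deterministic initial levels attain it for every multifractal spectrum that a sequence of unit vectors can have. Each such spectrum is therefore carried by at least $N^{1/10-o(1)}$ eigenstates of a suitable Brownian ensemble.

## I. Introduction

A Brownian ensemble (BE) describes the crossover of an initial matrix towards a classical random matrix ensemble [1]. Sadhukhan and Shukla [2] studied its critical points and associated them with multifractal eigenstates. From an approximate diffusion equation, stated for arbitrary initial conditions, they argued that the singularity spectrum $f(\alpha)$ can have linear and parabolic parts. This raises two questions: which spectra can a BE produce, and in how many of its eigenstates?

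For independent initial levels with a regular density, the BE is the Rosenzweig–Porter ensemble. Its bulk states have a single fractal dimension for $q>1/2$ [3], and rigorous descriptions are given in [4–6]. For a general initial matrix, a Lorentzian intensity profile was derived by supersymmetry in [7]. Cipolloni, Erdős and Henheik [8] recently proved a local law, and the corresponding upper bound on intensities, without regularity assumptions.

Much less is known about multifractal states. Fractal initial spectra were found to give a single dimension again [9]. Kutlin and Khaymovich [10] argued that homogeneous disorder cannot produce a multifractal phase. They noted that inhomogeneous disorder might give a vanishing fraction of multifractal states, and left open whether it can give more. Exceptional states with anomalously large components do occur at a critical finite-rank deformation [11].

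Here we find the exact exponent of the maximal number of states, for every spectrum with $q>0$ and for Gaussian perturbations. The main difficulty lies at $q>1$. A state that is multifractal in this range has its largest components on sites of vanishing total weight. The other sites must then exhaust the normalization with high precision. We bound how often this can happen by a residue identity for the cube of a Cauchy transform, and attain the bound with a hierarchy of nearly closed spectral gaps.

Section II gives the definitions and results. Section III treats the local spectral density, and section IV proves the upper bound. Section V constructs the extremal ensembles. Section VI applies the formula to spectra considered in earlier studies, and section VII concludes.

## II. Brownian ensembles: definitions and results

Rescaling does not affect eigenvectors, so we write

$$H=A+V,\qquad A=H_0/\lambda=\mathrm{diag}(a_1,\dots,a_N).$$

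Here $V$ is real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with density proportional to $\exp(-\frac\beta4\mathrm{Tr}\,V^2)$. We call the $a_j$ *levels* and reserve *eigenvalues* for $H$. A random $H_0$ independent of $V$ is covered by conditioning. An event holds *with high probability* (w.h.p.) if its failure probability decays faster than every power of $N$, uniformly in $A$.

For a unit vector $\psi$ put

$$w_j=|\psi_j|^2,\qquad I_q=\sum_jw_j^q,\qquad \tau_q(\psi)=-\log_NI_q .$$

Call a function $\tau$ on $(0,\infty)$ *admissible* if it is concave, $\tau_1=0$, $\tau\ge-1$, and $\tau_q/q$ is nondecreasing. Every $\tau(\psi)$ has these properties, and hence so does every limit of such functions. As usual $D_q=\tau_q/(q-1)$ and $D_\infty=\lim_{q\to\infty}D_q$. Define

$$\Sigma(\tau)=1-\tfrac12D_{1/2}-D_{5/3}+\tfrac32D_\infty. \tag{1}$$

Let $\mathcal N(\tau,\epsilon)$ be the number of eigenstates of $H$ with $|\tau_q(\psi)-\tau_q|\le\epsilon$ for all $q\in[\epsilon,1/\epsilon]$.

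**Theorem 1.** *For every $\epsilon>0$ and arbitrary $A$, w.h.p. the normalized eigenvectors satisfy*

$$\sum_{\psi}\frac{\|\psi\|_1\,\|\psi\|_\infty^3}{\|\psi\|_{10/3}^5}\le N^{1+\epsilon}. \tag{2}$$

By Hölder's inequality, each of the $N$ terms is at least 1.

**Theorem 2.** *Let $\tau$ be admissible and $0<\epsilon\le1/2$.*

*(i) For arbitrary $A$, w.h.p. $\mathcal N(\tau,\epsilon)\le N^{\Sigma(\tau)+C\epsilon}$, with $C$ an absolute constant.*

*(ii) There is a deterministic sequence $A=A_N$ for which w.h.p. $\mathcal N(\tau,\epsilon)\ge N^{\Sigma(\tau)-\epsilon}$.*

Part (i) follows from Theorem 1. Indeed, for $q=1/\epsilon$ we have $\|\psi\|_\infty^2\ge I_q^{1/(q-1)}$ and $D_q\le D_\infty+2\epsilon$. Each state counted by $\mathcal N$ thus contributes at least $N^{1-\Sigma-C\epsilon}$ to (2).

In the proofs, $\epsilon$ is small and fixed, $N$ is large, and $L=N^\epsilon$. We write $X\prec Y$ if $X\le L^CY$ for an absolute constant $C$, and $X\asymp Y$ for equality up to constant factors.

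## III. Diffusion of the local spectral density

For $\omega=x+iy$ in the upper half-plane, set

$$Z(\omega)=\omega+\sum_j\frac1{\omega-a_j},\qquad P_q(\omega)=\sum_j|a_j-\omega|^{-2q}.$$

Direct calculation gives

$$\mathrm{Im}\,Z=y(1-P_1),\qquad Z'=1-P_1+2y^2P_2-iy\,\partial_xP_1. \tag{3}$$

By Biane's theorem [12], each $z$ with $\eta=\mathrm{Im}\,z>0$ has exactly one preimage $\omega(z)$ under $Z$ in the upper half-plane, and $\omega(z)$ is analytic. Write $v=\mathrm{Im}\,\omega(z)$. By (3), $P_1(\omega(z))<1$ and $v\ge\eta$, and Cauchy–Schwarz gives $|\omega(z)-z|\le\sqrt N$. As for any analytic self-map of the half-plane, $|\omega'|\le v/\eta$, and $\eta v$ is monotone in $\eta$.

The next lemma is essentially a special case of the local law in [8]. We include a proof by the method of characteristics [4, 13], which covers both values of $\beta$ and needs no bound on $\|A\|$. Let $G(z)=(H-z)^{-1}$.

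**Lemma 1.** *W.h.p., uniformly in $j$ and in all $z$ with $\eta v\ge L$ that lie within distance $N$ of a level,*

$$z+\mathrm{Tr}\,G(z)=\omega(z)+o(v),\qquad \mathrm{Im}\,G_{jj}(z)=\frac{(1+o(1))\,v}{|a_j-\omega(z)|^2}.$$

*Proof.* Fix $z$ and $\omega=\omega(z)$, and note that $v/\eta\le N$. Let $V_\theta$, $0\le\theta\le1$, be matrix Brownian motion with $V_1=V$. Put

$$z_\theta=\omega+\theta(z-\omega),\quad \eta_\theta=\mathrm{Im}\,z_\theta,\quad G=(A+V_\theta-z_\theta)^{-1},\quad \Delta_\theta=\mathrm{Tr}\,G-(\omega-z).$$

Then $\Delta_0=0$ and $\int_0^1\eta_\theta^{-2}d\theta=1/(\eta v)\le1/L$. Itô's formula gives

$$dG=-G\,dV\,G+\Delta\,G^2\,d\theta+(2/\beta-1)\,G^3\,d\theta. \tag{4}$$

Stop the process when $\eta_\theta|\Delta_\theta|=L^{1/2}$. Until then, $\Gamma=\mathrm{Tr}\,GG^*=\mathrm{Im}\,\mathrm{Tr}\,G/\eta_\theta$ satisfies

$$\int_{\theta'}^\theta\Gamma\le\ln(\eta_{\theta'}/\eta_\theta)+1 .$$

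In the trace of (4), the martingale has quadratic variation at most $C\eta_\theta^{-2}\ln N$, and the last term integrates to at most $C\eta_\theta^{-1}\ln N$. Apply the exponential martingale inequality on each dyadic range of $\eta_\theta$. W.h.p. these two contributions together stay below $L^{1/4}/\eta_\theta$.

Since $|\mathrm{Tr}\,G^2|\le\Gamma$, Gronwall's inequality yields $|\Delta_\theta|\le CL^{1/4}\eta_\theta^{-1}\ln N$. So the process is never stopped, and $\Delta_1=o(v)$.

Next, $(GG^*)_{jj}=\mathrm{Im}\,G_{jj}/\eta_\theta$. By (4), $\ln\mathrm{Im}\,G_{jj}$ has drift $O(L^{1/2}\eta_\theta^{-2})$ and quadratic variation rate $O(\eta_\theta^{-2})$. Its total change is therefore $o(1)$ w.h.p.

Finally, the domain of $z$ is covered by polynomially many hyperbolic discs of radius $1/N$. A union bound and the Schwarz–Pick inequality give uniformity. ∎

For an eigenvalue $e$, define $\eta_e$ by $\eta_e\,\mathrm{Im}\,\omega(e+i\eta_e)=L$. Put $\omega_e=\omega(e+i\eta_e)$ and $v_e=\mathrm{Im}\,\omega_e$. We have $1/N\le\eta_e\le\sqrt L$, and w.h.p. $\|V\|\le3\sqrt N$, so Lemma 1 applies at $e+i\eta_e$. The spectral theorem gives, for the eigenvector at $e$,

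$$w_j\le2L\,|a_j-\omega_e|^{-2}. \tag{5}$$

For every $z$ as in Lemma 1 it also gives

$$\#\{\text{eigenvalues within }\eta\text{ of }\mathrm{Re}\,z\}\le3\eta v. \tag{6}$$

## IV. Limits on multifractality in eigenfunction statistics

### 1. Intensity profile and its normalization

We need a lower bound to match (5), and a precise form of the normalization condition.

**Lemma 2.** *W.h.p. every eigenpair $(e,\psi)$, with $t=1/\|\psi\|_\infty$, has a centre $u\in\mathbb R$ such that*

*(a) $|\omega_e-u|\prec t$;*

*(b) $I_q=L^{O(1+q)}P_q(u+it)$ for all $q>0$;*

*(c) $|1-P_1(u+it)|\prec t^2P_2(u+it)$.*

We use two facts about a log-concave probability measure $\mu$. The first is that an isotropic one on $\mathbb R^k$ has density at most $C_k$ [14]. The second is the Carbery–Wright inequality [15]: for a nonzero polynomial $F$ of degree at most $n$, and $r\ge1$,

$$\mu\{|F|\le s\|F\|_r\}\le Crn\,s^{1/n},$$

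with $C$ independent of the dimension. Thus $|F|\ge c_{n,r}\|F\|_r$ with probability at least $3/4$. For bounded degree it follows that any two $L^r$ norms with fixed $0<r<\infty$ are comparable, and that $\|F_1F_2\|_1\asymp\|F_1\|_1\|F_2\|_1$.

*Proof.* By a union bound it suffices to treat a uniformly chosen eigenpair, with a random phase.

*The joint law.* We start from the one-eigenpair density, which was used for $\beta=2$ in [6]. Write $H=e\psi\psi^*+H_\perp$, with $H_\perp$ acting on $\psi^\perp$. By Weyl's integration formula the Jacobian is a constant times $|\det(H_\perp-e)|^\beta$. With $\bar a=\sum a_jw_j$ and $A_\perp$ the compression of $A$,

$$\mathrm{Tr}(H-A)^2=(e-\bar a)^2+2\sum_j(a_j-\bar a)^2w_j+\mathrm{Tr}(H_\perp-A_\perp)^2 .$$

The Gaussian weight of $H_\perp$ is that of the compression of a matrix $H'$ with the original law $\mathbb P$ of $H$. For this compression, $\det(H_\perp-e)=\langle\psi,M\psi\rangle$, where $M$ is the adjugate of $H'-e$. Moreover,

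$$\exp[-\tfrac\beta4(e-\bar a)^2]\propto\int\exp[-\tfrac\beta2(u-e)^2-\tfrac\beta2(u-\bar a)^2]\,du .$$

We can therefore realize $H$ and its chosen eigenpair through variables $(e,u,H',\psi)$ with joint law proportional to

$$\exp\Big[-\frac\beta2(u-e)^2-\frac\beta2\sum_j(a_j-u)^2w_j\Big]\,|\langle\psi,M\psi\rangle|^\beta\,de\,du\,d\psi\,\mathbb P(dH'). \tag{7}$$

*Position of the centre.* Given $(u,H',\psi)$, the other eigenvalues $e_l$ are fixed. The density of $e$ is $p(x)\propto\exp(\beta\,\mathrm{Re}\,\Phi(x))$, where

$$\Phi(z)=-\tfrac12(z-u)^2+\sum_l\ln(z-e_l).$$

Take $\eta=\eta_e$ and $z=e+i\eta$. On the event of Lemma 1,

$$\mathrm{Re}\,\Phi'(z)=u-\mathrm{Re}\,\omega_e+o(v_e),\qquad 1+\sum_l|z-e_l|^{-2}\le2L/\eta^2 .$$

Hence $|\Phi''(x+i\eta)|\le CL/\eta^2$ for $|x-e|\le\eta$. Also, the nonnegative quantity

$$\mathrm{Re}\,\Phi(x+i\eta)-\mathrm{Re}\,\Phi(x)=\tfrac12\eta^2+\tfrac12\sum_l\ln\Big(1+\frac{\eta^2}{(x-e_l)^2}\Big)$$

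has average at most $CL$ over this range. On one of the intervals $[e-\eta,e]$ and $[e,e+\eta]$, the average of $\mathrm{Re}\,\Phi(x)-\mathrm{Re}\,\Phi(e)$ is therefore at least $\frac12\eta|u-\mathrm{Re}\,\omega_e|-CL$.

If $|u-\mathrm{Re}\,\omega_e|\ge C'v_e$ with $C'$ large, Jensen's inequality and $\int p=1$ force $p(e)\le N\exp(-L)$. This has negligible probability, since w.h.p. $e$ lies in a deterministic set of length at most $N^2$. So w.h.p. $|u-\omega_e|\le Cv_e$.

Applying (5) to the largest component gives $v_e\prec t$, and hence (a). Together with $w_j\le t^{-2}$, (5) also gives

$$w_j\prec|a_j-u-it|^{-2}. \tag{8}$$

This is the upper bound in (b). It also implies $t^4P_2(u+it)\succ1$.

*Reduction to a log-concave measure.* Call the $2/\beta$ sites whose levels are nearest to $u$ the *head*. Write their two real coordinates as $\sqrt h(\cos\varphi,\sin\varphi)$, and denote the other real coordinates by $y$. Then $h=1-|y|^2$, and surface measure is $d\varphi\,dy$ on $|y|\le1$. Put

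$$d^2=h^{-1}\sum_{\rm head}(a_j-u)^2w_j,\qquad c_j=(a_j-u)^2-d^2\ge0\quad(j\notin\text{head}).$$

These numbers depend only on $u$ and on $\varphi$ modulo $\pi$. Condition on those two variables and on $e,H'$. Let $\mu$ be the log-concave probability measure on the unit ball with density proportional to $\exp(-\frac\beta2\sum c_jw_j)$.

For the two remaining values of $\varphi$, we have $\langle\psi,M\psi\rangle=F_2(y)\pm\sqrt h\,F_1(y)$, with real polynomials $F_i$ of degree at most $i$. By (7), the conditional density of $y$ relative to $\mu$ is comparable to a multiple of $(F_2^2+hF_1^2)^{\beta/2}$. Its $L^2(\mu)$ norm is bounded, by the comparison of norms above. It is therefore enough to prove statements about $y$ w.h.p. under $\mu$.

*The lower bound in (b).* Let $y_j$ be a real coordinate of site $j$. Integrating the $y_j$-derivative of $y_jh$ times the density of $\mu$ gives

$$\mu(h)=2\mu(y_j^2)+\beta c_j\,\mu(hy_j^2).$$

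Put $\rho^{-2}=\mu(h)$. Since $\mu(hy_j^2)\asymp\mu(h)\mu(y_j^2)$, we obtain

$$\mu(y_j^2)\asymp s_j:=\frac1{\rho^2+c_j}.$$

By the comparison of norms and Markov's inequality, w.h.p. $h\le L\rho^{-2}$ and $w_j\le Ls_j$ for all $j$ outside the head. Thus $\rho^2\le Lt^2$, and $s_j\succ|a_j-u-it|^{-2}$.

Order the sites outside the head by distance from $u$, and divide them into consecutive groups of $k$. Their coordinates are uncorrelated by symmetry. The density bound shows that $w_j<s_j/L$ throughout a given full group with probability at most $C_kL^{-k/2}$. Choosing the constant $k$ large makes this smaller than any prescribed power of $N$.

So every full group contains a site with $w_j\succ|a_j-u-it|^{-2}$, and this site controls all terms of $P_q$ in the next group. Each term in the head or the first group is at most $t^{-2q}\le I_q$. This proves (b).

*Normalization.* For dyadic $T\in[1,N]$, call the sites with $c_j\ge T^2$ *far*. Under $\mu$, their coordinates have a product Gaussian law weighted by a nonincreasing function of $\sum_{\rm far}w_j$. This weight can only reduce the upper tail of that sum. Bernstein's inequality gives, w.h.p. for all such $T$,

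$$\sum_{\rm far}w_j\le\sum_{\rm far}c_j^{-1}+L\Big(\sum_{\rm far}c_j^{-2}\Big)^{1/2}. \tag{9}$$

We have $d\prec t$. If the largest component is in the head, this follows from $h\ge t^{-2}$ and (8). Otherwise $d$ is at most the distance from $u$ to the level of that component, and (8) applies again.

Choose $T$ with $2(t+d)\le T\prec t$, and evaluate $P_q$ at $u+it$. The sites that are not far number $\prec t^4P_2$, so their total weight is $\prec t^2P_2$. For the far sites, $|a_j-u-it|^2=c_j+d^2+t^2\le2c_j$. Since $P_2^{1/2}\prec t^2P_2$, (9) and $\sum w_j=1$ give

$$P_1(u+it)\ge1-L^Ct^2P_2(u+it).$$

At $u_1=\mathrm{Re}\,\omega_e$, the inequality $P_1(\omega_e)<1$ gives $P_1(u_1+it)\le1+v_e^2P_2(u_1+it)$. If $P_1(u+it)>1$, move $u$ towards $u_1$ until either $P_1=1$ or $u=u_1$. Then (c) holds. The displacement is $\prec t$, so (a) and (b) are preserved. ∎

### 2. Number of states near one centre

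We now prove Theorem 1. The argument is deterministic on the events of Lemmas 1 and 2.

Divide the eigenstates into classes by the dyadic values of $t$, $I_{1/2}$ and $I_{5/3}$. Within a class we may use a common $t$, since changing $t$ by a factor of two changes $P_1$ by $O(t^2P_2)$. Let $J$ be the common size of $I_{1/2}$, and put $g(u)=P_1(u+it)$.

Since $t^2P_2\le t^{4/3}P_{5/3}$, there is a number $B\prec I_{5/3}$ such that all centres of the class satisfy

$$P_{5/3}(u+it)\le B,\qquad|1-g(u)|\le Bt^{4/3}. \tag{10}$$

We shall subdivide further, into $(\ln N)^{O(1)}$ classes in all. It suffices to show that each has

$$\prec Nt^3B^{3/2}/J \tag{11}$$

members.

Any two centres $u,u'$ satisfy

$$|g(u')-g(u)-g'(u)(u'-u)|\le C_0B|u'-u|^{4/3}, \tag{12}$$

with an absolute constant $C_0\ge1$. To see this, put $D=|u'-u|$ and let $m_j$ be the smaller of $|a_j-u-it|$ and $|a_j-u'-it|$. The $j$th term contributes $O(D^2m_j^{-4})$ if $m_j\ge2D$, and $O(Dm_j^{-3})$ otherwise. Both are $O(D^{4/3}m_j^{-10/3})$.

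Subdivide according to the slope. Let $\sigma$ be the smallest of the numbers $2^{i+1}C_0Bt^{1/3}$, $i\ge0$, with $|g'(u)|<2\sigma$. Define $r\ge t$ by

$$\sigma=2C_0Br^{1/3}. \tag{13}$$

Either $r=t$ or $|g'(u)|\ge\sigma$. Hölder's inequality gives $|g'|\le2P_{3/2}\le2P_1^{1/4}B^{3/4}$. Since also $P_1\prec1$ and $B\prec t^{-4/3}$,

$$\sigma\prec B^{3/4}. \tag{14}$$

**Lemma 3.** *An interval of length $r$ contains the centres of $\prec\sigma t^3$ states of the class.*

*Proof.* All these centres lie within $2t$ of one of them, say $u$. This is clear if $r=t$. Otherwise (10) and (12) give $\frac12\sigma|u'-u|\le2Bt^{4/3}\le\sigma t$.

At $u+it$ we have $P_2\le\sigma/t$. There $Z'=O(\sigma t)$ by (3), and $Z''=-g'(u)+O(tP_2)=O(\sigma)$. Since $|Z'''|\le6P_2$, Taylor's formula gives

$$|Z'(\omega)|\prec\sigma t\qquad\text{for }\mathrm{Im}\,\omega\ge t,\ |\omega-u|\prec t. \tag{15}$$

Fix $T=L^Ct$ larger than every $v_e$ in the class. For each state under consideration, increase $\eta$ from $\eta_e$ until $\mathrm{Im}\,\omega(e+i\eta)$ first equals $T$. Because $|\omega'|\le T/\eta$, the point $\omega$ moves by $O(T\ln N)\prec t$.

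The resulting points lie on a horizontal segment where (15) holds. Their images $e+i\eta$ are thus within $\prec\sigma t^2$ of each other. Also, by (3), $\eta=T(1-P_1)\le T|Z'|\prec\sigma t^2$.

The intervals $[e-\eta,e+\eta]$ therefore have a union of length $\prec\sigma t^2$. Each contains at most $3\eta T$ eigenvalues, by (6). A subcover of multiplicity at most two gives the claim. ∎

### 3. Number of separated centres

Lemma 2 gives $P_1\succ1$ and $P_{1/2}\succ J$ at every centre. Levels farther away than $N^2$ contribute negligibly. After a last subdivision, there are common dyadic scales $R,R'$ such that every centre has

- $\succ R^2$ levels with $|a_j-u-it|\in[R,2R)$, and
- $\succ JR'$ levels with $|a_j-u-it|\in[R',2R')$.

**Lemma 4.** *If $u_1,\dots,u_n$ are $r$-separated centres in an interval of length $R/10$, then $n\prec RB^{3/2}/\sigma$.*

*Proof.* The definition of $R$ gives $B\succ R^{-4/3}$. By (14), the claimed bound is then $\succ1$. This settles the case $R\le100r$, so assume $R>100r$.

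Discard the levels within distance $r$ of some $u_i$. By (10), there are $O(Br^{10/3})$ of them for each $i$. With a prime denoting the sum over retained levels, set

$$Y(\omega)=1-{\sum_j}'(\omega-a_j)^{-2},\qquad Q(\omega)=\sum_{i=1}^n\frac1{u_i-\omega}.$$

We claim that $|Y|\le C\sigma r$ on each circle $|\omega-u_i|=r/3$. Let $g_j$ denote the $j$th term of $g$. For a retained level,

$$(\omega-a_j)^{-2}=g_j(u_i)+g_j'(u_i)(\omega-u_i)+O(r^2|a_j-u_i|^{-4}),$$

and the errors sum to $O(Br^{4/3})$. The sum of $g_j(u_i)+r|g_j'(u_i)|$ over discarded levels is also $O(Br^{4/3})$. For levels within $r$ of $u_i$ this follows from (10). The others contribute at most $CBr^{10/3}\sum_{k\ge1}(kr)^{-2}$, by separation. Since $|1-g(u_i)|+r|g'(u_i)|\le C\sigma r$, the claim follows from (13).

On the same circles, $|Q|\le Cr^{-1}\ln N$. The rational function $YQ^3$ is $O(\omega^{-3})$ at infinity, so its residues sum to zero:

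$$3{\sum_j}'Q(a_j)^2Q'(a_j)=\sum_{i=1}^n\mathop{\rm Res}_{u_i}\,YQ^3\prec\frac{n\sigma}r. \tag{16}$$

Every term on the left is nonnegative. The $\succ R^2$ levels at scale $R$ from $u_1$ are retained, and each lies on one side of all the $u_i$. Each therefore contributes at least $cn^3/R^4$. Hence $n^2\prec R^2\sigma/r$, which is the claim by (13). ∎

To finish, we cover the centres by $\prec N/(JR)$ intervals of length $R/10$. Counting levels shows that they are covered by $\prec N/(JR')$ intervals of length $R'$, and this suffices if $R'\ge R$. If $R'<R$, then $P_1\prec1$ gives $J\prec R'<R$. In that case we use the cover by $\prec N/R^2$ intervals of length $R$.

By Lemmas 3 and 4, the size of the class is

$$\prec\frac N{JR}\cdot\frac{RB^{3/2}}\sigma\cdot\sigma t^3 .$$

This is (11). Since $\epsilon$ is arbitrarily small, Theorem 1 follows. ∎

## V. Brownian ensembles with a prescribed spectrum

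We now prove Theorem 2(ii). Multiplicative constants in this section may depend on $\tau$ and $\epsilon$. Constants in $O(\cdot)$ exponents are absolute.

### 1. Hierarchy of initial levels

For $\alpha\ge D_\infty$ let $f(\alpha)=\inf_{q>0}(q\alpha-\tau_q)$. Admissibility implies that $f$ is continuous, concave and nondecreasing, with

$$0\le f(\alpha)\le\min(1,\alpha),\qquad\tau_q=\min_{\alpha\ge D_\infty}\big(q\alpha-f(\alpha)\big).$$

Let $\alpha_0$ be the smallest solution of $f(\alpha)=\alpha$, and put $\alpha_l=\alpha_0+2\epsilon l$. Let $-n$ be the largest index with $\alpha_{-n}<D_\infty$, and let $m=\lceil2\epsilon^{-2}\rceil$. With $X=N^{1-7\epsilon}$ and $b=X^\epsilon$, define

$$R_l=b^3X^{\alpha_l/2}\quad(-n\le l\le m),\qquad\nu_l=b^6X^{f(\alpha_l)}\quad(-n<l\le m).$$

Set $\nu_{-n}=b^{-4}\nu_{-n+1}$, $\delta_l=\nu_l/R_l^2$ and $t=R_{-n}$. Then $b^2\le\nu_l\le N^{1-\epsilon}$, $\delta_l\le\delta_0=1$ and $t=N^{D_\infty/2+O(\epsilon)}$. The minimum defining $\tau_q$ is attained at some $\alpha\le D_\infty+1/q$, so

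$$\max_l\nu_lR_l^{-2q}=N^{-\tau_q+O((1+q)\epsilon)}\qquad(q\ge\epsilon). \tag{17}$$

Let $l_*$ be the largest index $l\le0$ with $\nu_l/\nu_{l-1}\ge b^{10/3}$. We abbreviate the subscript $l_*$ to $*$. By concavity, this inequality holds exactly for $l\le l_*$, so $l_*$ attains the maximum in (17) at $q=5/3$. The choice of $\alpha_0$ gives

$$b^{-4/3}\le\delta_{l-1}/\delta_l=o(1)\qquad(l_*<l\le0). \tag{18}$$

Put $\sigma=\nu_*/R_*^3$. For $l<l_*$ we have $\nu_l/R_l^3\le b^{-1/3}\sigma$. In particular $\sigma t^3\ge b^2\gg L$.

Let $K=\ln N$. We build a forest of points on the real line. Its roots form generation $m$. There are $\lfloor N/(K\nu_m)\rfloor$ of them, at spacing $KR_m$. A node $x$ of generation $l>-n$ has $\lceil\kappa_l/K^2\rceil$ children, at $x,\ x+KR_{l-1},\dots$, where

$$\kappa_l=\begin{cases}\min(b,\nu_l/\nu_{l-1}),&l>0,\\ b\sqrt{\delta_{l-1}/\delta_l},&l_*<l\le0,\\ 1,&l\le l_*.\end{cases}$$

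The children lie within $\kappa_lR_{l-1}/K\le R_l/K$ of their parent, and the nodes of generation $l$ are $KR_l$-separated.

Each node $x$ of generation $l$ carries two clusters of coincident levels, at $x\pm R_l$. For $l>0$ and for $l<l_*$, each cluster has $\lceil\nu_l/K\rceil$ levels. For $l_*\le l\le0$, the sizes will be tuned within $[\nu_l/8,\nu_l]$.

Since $1\le\kappa_l\le\nu_l/\nu_{l-1}$, a node of generation $l$ and its descendants carry $O(\nu_l)$ levels. The whole forest therefore carries $o(N)$ levels. The remaining ones are put at a point at distance at least $R_m$ from all the others.

### 2. Tuning the clusters

Let $Y(\omega)=1-\sum(\omega-a_j)^{-2}$, summed over the levels placed so far. Within $2R_l/3$ of a node of generation $l$, that entire generation contributes $O(\nu_lR_l^{-2-i})$ to the $i$th derivative of $Y$. An untuned generation gains a further factor $1/K$.

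We proceed downwards from $l=0$ to $l=l_*$. The induction hypothesis is that, once the generations above $l$ are placed, every node $x$ of generation $l$ satisfies

$$Y(x)=(1+o(1))\,\delta_l,\qquad Y'(x)=o(\delta_l/R_l), \tag{19}$$

uniformly in $x$. For $l=0$ this follows from the factors $1/K$.

Give the clusters at $x\pm R_l$ the sizes $\nu_lp_x^\pm$, for the moment real. The pair $(Y(x)/\delta_l,\ R_lY'(x)/\delta_l)$ then changes by

$$\big(-p_x^+-p_x^-,\ \ 2p_x^--2p_x^+\big)+O\big(K^{-2}\|p\|_\infty\big), \tag{20}$$

where the error comes from the other nodes. This linear map is a small perturbation, in the supremum norm, of an invertible block-diagonal map. We can therefore prescribe $Y$ and $Y'$ at all nodes of the generation simultaneously. Rounding the sizes to integers changes these values by $O(R_l^{-2})$ and $O(R_l^{-3})$.

For $l>l_*$, prescribe $Y(x)=\delta_{l-1}$ and $Y'(x)=0$. By (18)–(20), $p_x^\pm=\frac12+o(1)$. Near $x$ we have

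$$|Y''|\le C\sum_{l'\ge l}\nu_{l'}R_{l'}^{-4}\le C\delta_l/R_l^2 .$$

The children lie within $K^{-1}R_l\sqrt{\delta_{l-1}/\delta_l}$ of $x$. At each child, therefore,

$$Y=\delta_{l-1}+O(K^{-2}\delta_{l-1}+R_l^{-2}),\qquad Y'=O\big(\sqrt{\delta_l\delta_{l-1}}/R_l+R_l^{-3}\big).$$

By (18), this is (19) for $l-1$.

For $l=l_*$, first place all the lower generations, which preserves (19). Then prescribe $Y(x)=0$ and $Y'(x)=\sigma$. This gives $p_x^-=\frac34+o(1)$ and $p_x^+=\frac14+o(1)$.

The nodes of generation $l_*$ coincide with the leaves. On the disc $|\omega-x|\le t/2$ about a leaf, the generations below $l_*$ contribute $o(\sigma)$ to $Y'$, and the contribution of the others varies by $O(\sigma t/R_*)$. Rounding and the remote levels change $Y(x)$ by $o(\sigma t)$ and $Y'$ by $o(\sigma)$. Once all levels are placed we have $Y=Z'$, and so

$$Z(x+t\xi)=Z(x)+\tfrac12\sigma t^2\big(\xi^2+o(1)\big),\qquad|\xi|\le\tfrac12 . \tag{21}$$

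Thus, on the scale $t$, every leaf behaves as a square-root spectral edge.

### 3. Eigenstates at the leaves

Fix a leaf $x$ and write $z=Z(x)+\frac12\sigma t^2\zeta$. Let $\zeta$ range over the upper half of the disc $|\zeta+\frac1{16}|<\frac1{32}$. By (21), Rouché's theorem and uniqueness of the preimage,

$$\omega(z)=x+t\big(\sqrt\zeta+o(1)\big) \tag{22}$$

uniformly on this half-disc.

Take a site $j$ with $a_j=x+t$. Since $\sigma t^3\gg L$, Lemma 1 gives

$$t\,\mathrm{Im}\,G_{jj}(z)\to\mathrm{Im}\,(1-\sqrt\zeta)^{-1}$$

on the half-disc. Both sides are positive harmonic functions on the whole upper half-plane. The convergence therefore extends to it, and the boundary measures converge vaguely. The limit measure has a positive density on the negative axis. This argument applies to any sequence of leaves, so the bounds below are uniform in the leaf.

Consequently, the eigenstates with $|\zeta+\frac1{16}|<\frac1{64}$ have total weight at least $c\sigma t$ on site $j$. By (6) and (22), there are at most $C\sigma t^3$ of them. Each has $|\omega_e-x|<t/2$ and $v_e\asymp t$, so (5) bounds all its intensities by $CLt^{-2}$.

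Those with $w_j<c't^{-2}$ carry at most half the weight, if $c'$ is small. Hence at least $c\sigma t^3/L$ of them satisfy

$$c't^{-2}\le\|\psi\|_\infty^2\le CLt^{-2}.$$

For these states Lemma 2 gives $I_q=L^{O(1+q)}P_q(x+it)$. Different leaves give different states, since the discs containing their points $\omega_e$ are disjoint.

The clusters of the ancestors of $x$ give $P_q(x+it)\ge cK^{-1}\max_l\nu_l(2R_l)^{-2q}$. For the reverse bound, the subtree of the ancestor of generation $l$ carries $O(\nu_l)$ levels. Those outside the subtree of the next ancestor are at distance at least $R_{l-1}$ from $x$. Levels outside the tree of the root contribute at most $NR_m^{-2q}\le N^{-q}\le N^{-\tau_q}$ for $q\ge\epsilon$. By (17),

$$\tau_q(\psi)=\tau_q+O((1+q)\epsilon)\qquad(q\ge\epsilon). \tag{23}$$

It remains to count the leaves. The sequence $\nu_l/R_l$ is unimodal, so

$$\prod_{l>0}\kappa_l=\frac{\nu_m}{R_0\max_l(\nu_l/R_l)},\qquad\prod_{l\le0}\kappa_l=\frac{R_0}{R_*}\sqrt{\delta_*}.$$

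There are $N^{1-o(1)}\nu_m^{-1}\prod_l\kappa_l$ leaves. Multiplying by $c\sigma t^3/L$, the number of states satisfying (23) is at least

$$N^{1-O(\epsilon)}\,\frac{t^3\,\big(\nu_*R_*^{-10/3}\big)^{3/2}}{\max_l(\nu_l/R_l)}=N^{1+\frac32D_\infty-\frac32\tau_{5/3}+\tau_{1/2}-O(\epsilon)}=N^{\Sigma(\tau)-O(\epsilon)}.$$

Running the construction with $c\epsilon^2$ in place of $\epsilon$ proves Theorem 2(ii). ∎

## VI. Connection with other ensembles

Equation (1) can be rewritten as

$$1-\Sigma=\tfrac12(D_{1/2}-D_\infty)+(D_{5/3}-D_\infty).$$

Thus $\Sigma=1$ exactly when $D_q$ is constant for $q\ge1/2$, as in the Rosenzweig–Porter ensemble. Any variation in this range costs a power of $N$. For Gaussian perturbations, this gives the exact maximal exponent of the vanishing fraction anticipated in [10].

At the other extreme, admissibility gives $D_{5/3}\le D_{1/2}\le1$ and $D_\infty\ge\frac25D_{5/3}$. Hence

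$$\Sigma(\tau)\ge\tfrac1{10},$$

with equality for $\tau_q=\min(q-1,\,2q/5)$.

The parabolic spectrum used for weak multifractality at Anderson transitions [16] is $D_q=1-\gamma q$. For an individual state it ends at $q=\gamma^{-1/2}$ and continues as $\tau_q=q(1-\sqrt\gamma)^2$. For $0<\gamma\le9/25$, (1) gives

$$\Sigma=1-3\sqrt\gamma+\tfrac{41}{12}\gamma .$$

The numerical singularity spectrum in [2] has its maximum at $\alpha=1.3$. The parabola with this maximum has $\gamma=0.3$ and $\Sigma\approx0.38$. A Gaussian BE can therefore have about $N^{0.38}$ eigenstates with that parabolic spectrum, and no initial condition gives a larger exponent.

## VII. Conclusion

With a free choice of initial levels, a Gaussian Brownian ensemble can produce every admissible multifractal spectrum. The maximal number of states with that spectrum depends only on $D_{1/2}$, $D_{5/3}$ and $D_\infty$. In the extremal construction, $q=5/3$ marks the scale below which a single spectral edge yields more states than further subdivision into nearly closed gaps.

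The results concern individual eigenstates, positive $q$, and the eigenbasis of the initial matrix. The extremal initial levels are tuned to the size and the perturbation strength. We have not treated negative moments, non-Gaussian perturbations, or the Wishart Brownian ensembles also considered in [2].
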